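# Selective Dual Dispatch with Bounded Regret Under Arbitrary Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second ambulance can shorten a response, but it uses up fleet capacity. We determine the worst-case trade-off when travel times are unknown and only trip durations are recorded. Traffic may be correlated, nonstationary or adversarial, and performance is measured by regret against a class $\Pi$ of single-dispatch policies. With one ambulance per call, regret grows as $\sqrt T$ over $T$ calls. We show that a second ambulance on any fixed fraction $\beta$ of the calls stops this growth. On every network with $m$ edges, total regret stays below $O(\beta^{-2}m\log m\log|\Pi|)$ forever, with high probability. For acyclic networks, $J$ call types and a budget of $B$ second dispatches, the minimax regret is

$$\Theta\big(\min\{T,\; m\sqrt{JT},\; Jm^2T^2/B^2\}\big),$$

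and it is attained with $O(m)$ operations per call. The dispatch frequency needed for bounded regret is proportional to the square root of the largest optimistic time gap. The improvement over single dispatch disappears if the slower ambulance is always recalled.

## 1. Introduction

Survival after cardiac arrest falls with every minute of delay, and the route that looks fastest at dispatch need not be the fastest on the road. Sending two ambulances protects the patient, who waits only for the earlier one. It also takes a vehicle away from the next patient.

Lin, Long and Nguyen [11] address this conflict with their IDEAL policy. They learn travel times from trip-level records and build a scenario set around the prediction. A second ambulance leaves when the *optimistic gap*, the largest plausible advantage of another route over the primary route, exceeds a threshold. Their experiments show a favorable trade-off between regret and dispatch volume. Their theorems concern the training and optimization steps, and do not bound realized response times.

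We ask what a given supply of second ambulances can guarantee, and how it should be spent, when no traffic model is trusted.

### 1.1. Motivating Examples

**Issue 1: Common Delays Hide the Better Route.** Suppose two routes usually suffer the same random delay, and one is better by $T^{-1/2}$ on average. Single trips cannot identify it within $T$ calls, which costs order $\sqrt T$. Two simultaneous trips cancel the common delay.

**Issue 2: Exploration Adds Noise Where Nothing Is Gained.** Suppose the favored routes tie on every call. A second ambulance on one of them saves no time. Yet a standard regression estimate of their difference keeps fluctuating, because it also uses exploratory trips on slow routes.

**Issue 3: Recall Erases the Margin.** If the slower ambulance turns back at the first arrival, the dispatcher cannot tell whether it lost by a second or by ten minutes.

### 1.2. Hedge-and-Probe Framework for Selective Dual Dispatch

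Our policy uses the second ambulance in two ways. A *hedge* follows an independent route from the same distribution as the primary route, and saves time whenever the favored routes disagree. A *probe* follows a route chosen for information. We design probes whose statistical cost is paid for, call by call, by the savings of the hedges.

**Contributions and technical innovations.**

1. *Bounded regret from trip durations.* Total regret is bounded independently of the number of calls, for arbitrary contexts, route menus and adaptively chosen travel times (Theorems 1–3). The main tool is an unbiased estimator for all recommended routes. Its average variance is controlled by the disagreement among the favored ones.

2. *The trade-off up to constant factors.* We determine the minimax regret for every budget (Theorem 5). It follows that a square-root rule in the optimistic gap is optimal (Corollary 2). The same construction shows that always recalling the slower ambulance forfeits the improvement.

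3. *Economy in computation and fleet use.* On acyclic networks the policy runs in linear time per call (Proposition 1). A variant keeps the worst-case bound in expectation. In stationary traffic with a unique best policy, it sends only $O(\log^3T)$ second ambulances (Theorem 4).

**Scope.** The benchmark is the best single-dispatch policy in a class, and capacity is modeled as a budget. The constants are not tuned for operational use, and we report no experiments. For a general policy class the algorithm enumerates the policies.

**Broader Impact.** Theorems 1 and 2 use no property of roads. They apply to every combinatorial bandit problem in which two actions can be tried, both losses are seen and the smaller one is paid.

### 1.3. Related Work

The closest work is by Bhaskara, Gollapudi, Im, Kollias and Munagala [6]. They show that paying the better of two actions gives bounded regret when the *entire* cost vector is revealed. The idea that two independent draws pay for the instability of a learner is theirs. Under bandit feedback they treat $m$ stochastic arms. They obtain regret $O(m^2)$ with three probes for independent arms, and order $T^{1/3}$ with four probes for correlated arms. They leave the adversarial and linear contextual cases open. Our result gives $O(m\log m)$ with two probes for adversarial arms, and extends to exponentially many routes and to contexts.

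Bhaskara, Cutkosky, Kumar and Purohit [5] obtain logarithmic regret on the Euclidean ball when a query precedes every decision. Russo et al. [15] study a budget of queries that reveal the best of all actions. The factor $T^2/B^2$ already appears in their label-efficient model, where a query reveals every loss. Neu and Zhivotovskiy [14] obtain bounded regret from abstention. Degenne, Garcelon and Perchet [9] obtain gap-dependent bounded regret from free observations in stochastic bandits.

Single-route learning from end-to-end durations is studied in [4, 7, 8], and policy classes in [3]. Two-point feedback [1] leaves the $\sqrt T$ rate for linear losses intact when the average loss is paid. Aoki and Nakamura [2] minimize the longest of several paths under stochastic edge-level feedback.

Our proofs borrow several tools. The layers in Theorem 2 adapt the outlier removal of Dunagan and Vempala [10], and the determinant count follows Woodruff and Yasuda [17]. The edge-minus-vertex identity in Theorem 3 comes from Maiti et al. [12]. The high-probability argument is in the spirit of [13], the implementation uses path weights [16], and the lower bound builds on [8].

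## 2. A Regret-Based Framework for Dual Dispatch

### 2.1. Gap Bounds and Regret

At call $t$, the environment chooses a context $\mathcal T_t$ and edge travel times $c_t$. Both may depend on everything that happened at earlier calls. The context specifies a nonempty menu $\mathcal Z_t\subseteq\{0,1\}^m$ of routes from available depots to the incident, and a *gap bound* $\delta_t\in(0,1]$. The durations $\ell_t(z)=c_t^\top z$ satisfy

$$0\le \ell_t(z)\le1,\qquad \ell_t(z)-\ell_t(z')\le\delta_t\qquad(z,z'\in\mathcal Z_t).$$

The choice $\delta_t=1$ is always valid. If a scenario set is known to contain $c_t$, one may use the optimistic gap of [11], maximized over primary routes in the menu.

The dispatcher sees the context, chooses a primary route $z_t$, and may add a second route $z'_t$. It observes only the durations of the routes it used. The response time is $\ell_t(z_t)-g_t$, where the saving $g_t$ equals $(\ell_t(z_t)-\ell_t(z'_t))_+$ after a dual dispatch and $0$ otherwise.

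A single-dispatch policy $\pi$ maps the context to a route $\pi_t\in\mathcal Z_t$. The regret against it is

$$\operatorname{Reg}_T(\pi)=\sum_{t=1}^T\big(\ell_t(z_t)-g_t-\ell_t(\pi_t)\big).$$

### 2.2. Hedge-and-Probe Policy: Algorithmic Form and Guarantee

**Definition 1 (Probe).** Let $p$ be a distribution on a finite menu $\mathcal Z$, with support $\mathcal S$. A *$\Gamma$-probe* for $p$ consists of a distribution $\mu$ on $\mathcal Z$ with the same mean vector as $p$, and a random pair $(z',a)$ with $z'\in\mathcal Z$ and $a:\mathcal S\to\mathbb R$, such that:

- **(P1)** $\mathbb E[a(y)f(z')]=f(y)$ for every affine $f$ and every $y\in\mathcal S$;
- **(P2)** $|a(y)|\le\Gamma$ for every $y\in\mathcal S$;
- **(P3)** $\mathbb E\big[\mathbf 1\{z'=x\}\sum_yp(y)a(y)^2\big]\le\Gamma\mu(x)$ for every $x\in\mathcal Z$.

Taking $f\equiv1$ shows that $\Gamma\ge1$. Condition (P3) resolves Issue 2, because a route contributes noise only in proportion to its probability of being the primary route.

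> **Hedge-and-probe policy, algorithmic form**
>
> **Inputs:** a countable class $\Pi$; positive weights $w_1=w$ with $\sum_\pi w(\pi)\le1$; a rate $\beta\in(0,1]$; a constant $\Gamma$. Put $\eta=\beta^2/(32\Gamma)$ and $\beta_t=\beta\sqrt{\delta_t}$.
>
> 1. **Primary dispatch.** Let $p_t(y)$ be the fraction of the weight $w_t$ on policies with $\pi_t=y$. Take a $\Gamma$-probe for $p_t$ and draw $z_t$ from its distribution $\mu$.
> 2. **Secondary dispatch.** Independently of $z_t$, do one of the following. With probability $\beta_t/2$, *hedge* by drawing $z'_t\sim\mu$. With probability $\beta_t/2$, *probe* by drawing $(z'_t,a)$. Otherwise send no second ambulance.
> 3. **Update.** After a probe, set $X_t(y)=\frac{2\eta}{\beta_t}a(y)\big(\ell_t(z'_t)-\ell_t(z_t)\big)$. Otherwise set $X_t=0$. Put $w_{t+1}(\pi)=w_t(\pi)/(1+X_t(\pi_t))$.

**Theorem 1 (Bounded regret).** *Suppose every distribution on every menu has a $\Gamma$-probe. For each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

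$$\operatorname{Reg}_T(\pi)\le\frac{64\,\Gamma}{\beta^2}\ln\frac{2}{\alpha\,w(\pi)}\qquad\text{for all }T\ge1\text{ and all }\pi\in\Pi .$$

**Remark 1 (Changing traffic).** Contexts may include the call index, so policies may switch among the members of a finite class $\Pi_0$. Give weight $\frac12|\Pi_0|^{-S-1}\prod_i(2t_i^2)^{-1}$ to a policy that switches at calls $2\le t_1<\dots<t_S$. These weights sum to less than one. Each switch then adds only $O(\Gamma\beta^{-2}\ln(T|\Pi_0|))$ to the bound, and $S$ need not be known.

## 3. Probe Design from Trip Durations

### 3.1. Arbitrary Menus by Layering

We sort the routes into layers and reconstruct each route from its own layer and the earlier ones. Integrality limits the total sampling weight that the layers require, however small the probabilities $p(y)$ become.

**Theorem 2 (Probes for arbitrary menus).** *Let $\mathcal Z\subset\mathbb Z^m$ be finite, with $1+\|z\|_2^2\le Q$ for all $z\in\mathcal Z$. Every distribution $p$ on $\mathcal Z$ has a $\Gamma$-probe with $\mu=p$ and $\Gamma=80(m+1)\ln(3Q)$.*

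For routes we may take $Q=m+1$. This covers all simple paths in a network with cycles, as well as any list supplied by a routing engine.

### 3.2. Acyclic Networks by Random Walks

A menu is *acyclic* if it consists of all paths from a source to a different sink in a directed acyclic graph with at most $m$ edges. Parallel edges are allowed, and several depots can be joined to a common source. Here routes can be spliced at shared vertices, which removes the logarithm.

**Theorem 3 (Probes for acyclic menus).** *Every distribution on an acyclic menu has a $2m$-probe.*

**Corollary 1.** *For finite $\Pi$ and uniform $w$, the policy sends a second ambulance with probability at most $\beta$ on each call. With probability at least $1-\alpha$,*

$$\sup_T\max_{\pi\in\Pi}\operatorname{Reg}_T(\pi)=O\Big(\frac{m\ln(2m)}{\beta^2}\ln\frac{2|\Pi|}{\alpha}\Big).$$

*For acyclic menus the factor $\ln(2m)$ can be omitted.*

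## 4. Efficient and Sparing Dispatch by Exponential Weights

The *exponential version* of the policy uses the update $w_{t+1}(\pi)=w_t(\pi)e^{-X_t(\pi_t)}$.

It can be combined with the following *quiet rule*. Let $\gamma_t=\ln^2(t+1)/t$ and let $\hat\pi$ be a policy of largest weight. Call $t$ is quiet if $\gamma_t\le\beta_t$ and the other policies carry at most a fraction $t^{-2}e^{-1/\gamma_t}$ of the weight. On a quiet call, use the primary route $\hat\pi_t$, never hedge, and probe with probability $\gamma_t$. In the formula for $X_t$, replace $2/\beta_t$ by $1/\gamma_t$.

**Theorem 4 (Expected regret and fleet use).** *Under the hypothesis of Theorem 1, the exponential version satisfies, for every $T$ and $\pi$,*

$$\mathbb E\operatorname{Reg}_T(\pi)\le\frac{32\,\Gamma}{\beta^2}\ln\frac1{w(\pi)}.$$

*The quiet rule adds at most $64\Gamma/\beta^2$ to this bound. Suppose further that the pairs $(\mathcal T_t,c_t)$ are i.i.d. and that $\Pi$ is finite, with a unique policy of least expected duration. Then the quiet rule almost surely sends only $O(\ln^3T)$ second ambulances in the first $T$ calls, as $T\to\infty$.*

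In the *$J$-type model*, the context is one of $J$ types, such as an incident location and a time of day. Each type has a fixed acyclic menu, and $\Pi$ contains all assignments of a route to each type.

**Proposition 1 (Computational complexity).** *In the $J$-type model with uniform $w$, the exponential version has expected regret at most $45Jm^2/\beta^2$. It uses $O(m)$ arithmetic operations, exponentials and random draws per call.*

## 5. The Optimal Response-Time/Resource Trade-off

Consider the $J$-type model with $\delta_t=1$ and $T$ calls, in which at most $B$ second ambulances may be sent. Let $V$ be the minimax value of $\max_\pi\mathbb E\operatorname{Reg}_T(\pi)$ for the worst choice of menus. Define $V_{\mathrm{recall}}$ in the same way when the dispatcher observes only the first arrival time and which ambulances arrive at that time.

**Theorem 5 (Minimax regret).** *For all integers $m\ge8$, $J\ge1$, $T\ge1$ and $0\le B\le T$,*

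$$V=\Theta\Big(\min\Big\{T,\;m\sqrt{JT},\;\frac{Jm^2T^2}{B^2}\Big\}\Big),\qquad V_{\mathrm{recall}}=\Theta\big(\min\{T,\;m\sqrt{JT}\}\big).$$

*The constants are absolute, and the third term is omitted when $B=0$. The lower bounds hold for i.i.d. calls, even if the budget is imposed only in expectation.*

For $T\ge Jm^2$, second ambulances therefore begin to matter at $B\asymp J^{1/4}m^{1/2}T^{3/4}$. Beyond that point regret falls quadratically in the budget. Our policy may recall the slower ambulance after a hedge, but both trips must be completed after a probe.

**Corollary 2 (Square-root rule).** *Consider the $J$-type model with $m\ge8$, and fix a regret target $R\ge45Jm^2$.*

1. *Sending a second ambulance with probability at most $7m\sqrt{J\delta_t/R}$ on call $t$ suffices for expected regret at most $R$ at every horizon.*
2. *There are menus with the following property, for every $\delta\in(0,1]$ and all sufficiently large $T$. Suppose a dispatcher has expected regret at most $R$ and sends at most $B$ second ambulances in expectation, in every environment with $\delta_t\equiv\delta$. Then $B/T\ge\frac{m}{256}\sqrt{J\delta/R}$.*

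In particular, a rule that never sends a second ambulance below a positive gap threshold cannot guarantee bounded regret.

## 6. Conclusions

Any fixed positive rate of second dispatches makes the total cost of learning bounded, under arbitrary traffic and with trip durations as the only feedback. On acyclic networks the trade-off is sharp up to constants. The optimal frequency follows the square root of the gap bound, and some of the slower trips must be completed.

Two questions remain open here. One is whether the logarithm in Theorem 2 can be removed for menus of routes. The other is whether bounded regret is possible efficiently when the policy class is available only through an optimization oracle.

## Appendix A. Technical Proofs for Section 2

Write $\mathbb E_t$ for expectation given the past and $(\mathcal T_t,c_t)$, and put $W_t=\sum_\pi w_t(\pi)$. All weights remain positive, so every $\pi_t$ lies in the support of $p_t$.

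**Lemma 1 (One call).** *For every $y$ in the support of $p_t$, we have $|X_t(y)|\le1/16$ and*

$$\mathbb E_t[X_t(y)\mid z_t]=\eta\big(\ell_t(y)-\ell_t(z_t)\big).\tag{1}$$

*Moreover,*

$$\mathbb E_t\Big[e^{-\eta g_t}\sum_y\frac{p_t(y)}{1+X_t(y)}\Big]\le1.\tag{2}$$

*Proof.* By (P2), $|X_t(y)|\le2\eta\Gamma\delta_t/\beta_t=\beta_t/16$. Equation (1) is (P1) applied to $f=\ell_t-\ell_t(z_t)$.

Let $\Delta=\ell_t(z)-\ell_t(\tilde z)$ for independent $z,\tilde z\sim\mu$, and put $v=\mathbb E|\Delta|$. Then $\mathbb E\Delta_+=v/2$ and $\mathbb E\Delta^2\le\delta_tv$. We condition the left side of (2) on the three cases of Step 2.

Without a second ambulance, the expression equals $1$.

After a hedge it equals $e^{-\eta g_t}\le1-\eta g_t/2$, whose mean is $1-\eta v/4$.

After a probe, use $e^{-\eta g_t}\le1$ and the inequality $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$. The linear term has mean zero by (P1), because $p_t$ and $\mu$ have the same mean vector. By (P3) and the independence of $z_t$ from the probe, the quadratic term has mean at most

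$$2\cdot\frac{4\eta^2}{\beta_t^2}\,\Gamma\,\mathbb E\Delta^2\le\frac{8\eta^2\Gamma}{\beta^2}\,v=\frac{\eta v}4 .$$

Hedges and probes are equally likely, so (2) follows. ∎

*Proof of Theorem 1.* Define

$$M_T(\pi)=\prod_{t\le T}(1+X_t(\pi_t))\,e^{\eta(\ell_t(z_t)-\ell_t(\pi_t))},\qquad N_T=W_{T+1}\,e^{-\eta\sum_{t\le T}g_t},$$

and let $M_T=\sum_\pi w(\pi)M_T(\pi)$. By (1) and $(1+x)e^{-x}\le1$, the process $M_T$ is a nonnegative supermartingale. By (2), so is $N_T$. Both start at a value of at most $1$.

By Ville's maximal inequality, with probability at least $1-\alpha$ neither process ever exceeds $2/\alpha$. On this event,

$$e^{\eta\operatorname{Reg}_T(\pi)}=M_T(\pi)\,\frac{w_{T+1}(\pi)}{w(\pi)}\,e^{-\eta\sum_{t\le T}g_t}\le\frac{M_TN_T}{w(\pi)^2}\le\Big(\frac2{\alpha w(\pi)}\Big)^2 .$$

Take logarithms and use $2/\eta=64\Gamma/\beta^2$. ∎

## Appendix B. Technical Proofs for Section 3

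*Proof of Theorem 2.* Write $\bar z=(1,z)$. Say that a nonnegative measure $\nu$ on $\mathcal S$ *controls* $x$ if

$$f(x)^2\le\sum_z\nu(z)f(z)^2\quad\text{for every affine }f.$$

With $G=\sum_z\nu(z)\bar z\bar z^\top$, this means $\bar x\bar x^\top\preceq G$. In that case $\bar x$ lies in the range of $G$ and $\bar x^\top G^+\bar x\le1$, where $G^+$ is the pseudoinverse. Increasing $\nu$ preserves control.

**Step 1: Layers.** Start with $\nu_0=0$. For $l=1,2,\dots$, call a set $C$ of unassigned points of $\mathcal S$ *admissible* if $\nu_{l-1}+2^{l-1}p|_C$ controls every member of $C$. Unions of admissible sets are admissible, so there is a largest one, $C_l$, possibly empty. Assign its points to layer $l$ and put

$$\nu_l=\nu_{l-1}+2^{l-1}p|_{C_l}.$$

A point $x$ is assigned at the latest when $2^{l-1}p(x)\ge1$. Let $l(x)$ be its layer, and define

$$\nu(x)=2^{l(x)-1}p(x),\qquad Z=\sum_x\nu(x),\qquad G_l=\sum_{l(x)\le l}\nu(x)\bar x\bar x^\top .$$

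**Step 2: The probe.** Draw $z'\sim\nu/Z$ and set

$$a(y)=Z\,\mathbf 1\{l(z')\le l(y)\}\;\bar y^\top G_{l(y)}^+\bar z'.$$

Then $\mathbb E[a(y)\bar z']=G_{l(y)}G_{l(y)}^+\bar y=\bar y$, which is (P1). If $l(z')\le l(y)$, then $\nu_{l(y)}$ controls both $y$ and $z'$. Cauchy–Schwarz therefore gives $|a(y)|\le Z$.

For $l\ge l(x)$, the inequality $2^{l-1}\sum_{y\in C_l}p(y)\bar y\bar y^\top\preceq G_l$ yields

$$\sum_{y\in C_l}p(y)\big(\bar y^\top G_l^+\bar x\big)^2\le2^{1-l}\,\bar x^\top G_l^+\bar x\le2^{1-l}.$$

Hence the left side of (P3) is at most $Z\nu(x)\sum_{l\ge l(x)}2^{1-l}=2Zp(x)$. We have constructed a $2Z$-probe, and it remains to bound $Z$.

**Step 3: An ordering.** For every nonempty $C\subseteq C_l$, the measure $\nu_{l-1}+2^{l-2}p|_C$ fails to control some member of $C$. For $l=1$ this follows by taking $f\equiv1$. For $l\ge2$, the set $C_{l-1}\cup C$ would otherwise have been admissible at layer $l-1$, contradicting maximality.

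Starting from $C=C_l$, repeatedly remove an uncontrolled member. Order $C_l$ in the reverse order of removal, and place earlier layers first. Since $\nu=2\cdot2^{l-2}p$ on $C_l$, every $x\in\mathcal S$ has an affine function $f_x$ with

$$f_x(x)=1,\qquad\sum_{z\le x}\nu(z)f_x(z)^2<2,\tag{3}$$

where $\le$ denotes this order. In particular $\nu(x)<2$.

**Step 4: Counting.** Sample each $x$ independently with probability $\nu(x)/8$. Retain a sampled $x$ if the sum of $f_x(z)^2$ over sampled $z<x$ is at most $1/2$. By (3) this sum has mean below $1/4$, and it is independent of whether $x$ is sampled. Markov's inequality shows that $x$ is retained with probability at least $\nu(x)/16$. Fix an outcome with $N\ge Z/16$ retained points.

Starting from $H=0$, add their matrices $\bar x\bar x^\top$ to $H$ in order. Track the product of the nonzero eigenvalues of $H$, which is initially $1$.

- Suppose $\bar x$ is in the current range of $H$. Write $f_x(z)=u^\top\bar z$. Then $1\le(u^\top Hu)(\bar x^\top H^+\bar x)$ and $u^\top Hu\le1/2$. The product is multiplied by $1+\bar x^\top H^+\bar x\ge3$.
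- Otherwise, a Schur complement shows that the product is multiplied by the squared distance from $\bar x$ to the current range.

The factors of the second kind multiply to the Gram determinant of linearly independent integer vectors, which is at least $1$. Let $r\le m+1$ be the final rank. The final trace is at most $NQ$, so the arithmetic–geometric mean inequality gives

$$3^{N-r}\le(NQ/r)^r.$$

With $s=N/r$, this reads $3^{s-1}\le sQ\le2^sQ$. Thus $s\le2.5\ln(3Q)$, and $2Z\le32N\le80(m+1)\ln(3Q)$. ∎

*Proof of Theorem 3.* Let $x_e$ and $x_v$ be the probabilities that a path drawn from $p$ uses edge $e$ and vertex $v$. Delete all edges and vertices of probability zero, and let $m'\le m$ edges remain. Let $\mu$ be the law of the walk from the source that leaves $v$ along $e$ with probability $x_e/x_v$. By induction in topological order, $\mu$ has the same edge and vertex probabilities as $p$.

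For paths $y,z$, define

$$K(y,z)=\sum_{e\in y\cap z}\frac1{x_e}-\sum_{\substack{v\in y\cap z\\ v\text{ internal}}}\frac1{x_v},$$

where internal means neither source nor sink. This function is symmetric and linear in each incidence vector. We claim that

$$\mathbb E_{z\sim\mu}[K(y,z)f(z)]=f(y)\quad\text{for every affine }f.\tag{4}$$

By placing the constant term on the edges leaving the source, write $f(z)=\sum_{e\in z}f_e$. Given that the walk visits $v$, let $A_v$ and $B_v$ be the expected sums of $f_e$ before and after $v$. The Markov property gives

$$\mathbb E[f\mid e\in z]=A_u+f_e+B_v\quad\text{for }e=(u,v),\qquad\mathbb E[f\mid v\in z]=A_v+B_v.$$

The left side of (4) is the sum of the first expression over the edges of $y$, minus the sum of the second over its internal vertices. Since $A$ vanishes at the source and $B$ at the sink, this equals $f(y)$.

Put

$$h(z)=\sum_{e\in z}\frac1{x_e},\qquad\sigma(z)=\sum_yp(y)K(y,z)^2 .$$

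Each of the two sums defining $K(y,z)$ lies in $[0,h(z)]$, because $x_v\ge x_e$ when $e$ leaves $v$. Thus $|K(y,z)|\le h(z)$. Also $\mathbb E_\mu h=\mathbb E_ph=m'$. Applying (4) to $f=K(y,\cdot)$ gives $\mathbb E_\mu\sigma=\mathbb E_{y\sim p}K(y,y)\le m'$. Hence $Z=\mathbb E_\mu(h+\sigma)\le2m$.

Draw $z'$ with probability $\mu(z')(h(z')+\sigma(z'))/Z$, and set

$$a(y)=\frac{Z\,K(y,z')}{h(z')+\sigma(z')}.$$

Equation (4) gives (P1), and $|K|\le h$ gives (P2). The left side of (P3) at a path $z$ equals $Z\mu(z)\sigma(z)/(h(z)+\sigma(z))\le2m\,\mu(z)$. ∎

Corollary 1 follows by substituting these two values of $\Gamma$ into Theorem 1.

## Appendix C. Technical Proofs for Section 4

*Proof of Theorem 4.* On a call that is not quiet, combine (2), the inequality $e^{-x}\le1/(1+x)$ and Jensen's inequality to obtain

$$\mathbb E_t[\ln(W_{t+1}/W_t)-\eta g_t]\le0 .$$

On a quiet call, (1) still holds, and $|X_t|\le\eta\Gamma/\gamma_t\le1/(2\gamma_t)$. Therefore

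$$W_{t+1}/W_t\le e^{-X_t(\hat\pi_t)}(1+t^{-2}).$$

Since $z_t=\hat\pi_t$, equation (1) gives $\mathbb E_tX_t(\hat\pi_t)=0$. The first expectation above is then at most $t^{-2}$.

Now take expectations in $\ln w(\pi)-\sum_{t\le T}X_t(\pi_t)\le\ln W_{T+1}$ and use (1). This gives $\eta\,\mathbb E\operatorname{Reg}_T(\pi)\le\ln(1/w(\pi))$, with an additional $\sum_tt^{-2}<2$ under the quiet rule.

For the last assertion, let $\pi^\star$ be the best policy and fix $\pi\ne\pi^\star$. Given the past, $X_t(\pi_t)-X_t(\pi^\star_t)$ has a fixed positive mean, by (1). Its second moment is $O(1/\gamma_t)$, and $\sum_t1/(t^2\gamma_t)<\infty$. By the martingale strong law, its running average converges almost surely to that mean.

The relative weight of the policies other than $\pi^\star$ therefore decays exponentially, whereas $t^{-2}e^{-1/\gamma_t}=e^{-o(t)}$. Eventually every call is quiet or has $\beta_t<\gamma_t$. Realize the decisions to send a second ambulance with independent uniform variables $U_t$. From some call on, one is sent only if $U_t\le\gamma_t$. The number of such calls up to $T$ is almost surely asymptotic to $\sum_{t\le T}\gamma_t=O(\ln^3T)$. ∎

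*Proof of Proposition 1.* The regret bound follows from Theorem 4 with $\Gamma=2m$ and $\ln|\Pi|\le Jm\ln2$.

The weights factor over types. For the probe of Theorem 3, $X_t(y)$ is linear in $y$. Within a type, the weight of a path is therefore a product of edge weights, which can be updated in $O(m)$ operations. Such a distribution is Markov, so $\mu=p_t$. One forward pass and one backward pass compute all $x_e$ and $x_v$.

By (4), we now have $\sigma(z)=K(z,z)$. Thus $h(z)+\sigma(z)=\sum_{e\in z}\omega_e$, where

$$\omega_e=\frac2{x_e}-\frac{\mathbf 1\{v\text{ internal}\}}{x_v}>0\qquad\text{for }e\text{ leaving }v.$$

To draw $z'$, choose an edge with probability proportional to $x_e\omega_e$. Extend it forward by the walk. Extend it backward by entering each vertex $v$ along $e'$ with probability $x_{e'}/x_v$. This takes $O(m)$ operations. ∎

## Appendix D. Technical Proofs for Section 5

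*Proof of Theorem 5.* **Upper bounds.** The bound $T$ is trivial.

For $B\ge1$, run Proposition 1 with $\beta=B/(2T)$ and stop sending second ambulances when the budget is exhausted. By Chernoff's bound, this changes the run with probability at most $e^{-B/6}$. The expected regret is at most

$$180Jm^2T^2/B^2+2Te^{-B/6}=O(Jm^2T^2/B^2).$$

The single-dispatch rate is known [7], and Appendix B gives a short derivation. Let $\kappa=m\sqrt{J/T}$. We may assume $\kappa\le1/2$, since otherwise the bound $T$ suffices. Draw one route $z$ from $\rho=(1-\kappa)\mu+\kappa\mu h/m'$, and estimate

$$\hat\ell(y)=\ell_t(z)K(y,z)\mu(z)/\rho(z).$$

This is unbiased by (4). It satisfies $|\hat\ell|\le m/\kappa$ and $\mathbb E_t\sum_yp_t(y)\hat\ell(y)^2\le2\,\mathbb E_\mu\sigma\le2m$. Sampling from $\rho$ instead of $\mu$ costs at most $\kappa$ per call. Exponential weights with learning rate $\kappa/m$, analyzed with $e^{-x}\le1-x+x^2$ for $|x|\le1$, therefore has expected regret at most

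$$m\ln|\Pi|/\kappa+3\kappa T\le4m\sqrt{JT}.$$

This policy also takes $O(m)$ operations per call, and its bound applies to $V_{\mathrm{recall}}$.

**Lower bounds: construction.** All types use $n=\lfloor m/8\rfloor$ stages in series, each with eight parallel edges. Fix $q\in(0,1/32]$, $\varepsilon\in(0,1/4]$ and $\tau\in(0,1]$. An array $\theta\in\{1,\dots,8\}^{J\times n}$ specifies a route for each type, and hence a policy.

On each call, independently draw a uniform type $j$ and a hidden uniform stage $i$. Edges outside stage $i$ take time $0$. Within stage $i$, exactly one of the following occurs:

- **(i)** for each of the eight edges, with probability $q$, that edge takes $0$ and the others take $\tau$;
- **(ii)** with probability $\varepsilon$, edge $\theta_{ji}$ takes $0$ and the others take $1$;
- **(iii)** with probability $1/4$, all edges take $0$;
- **(iv)** with the remaining probability, which is at least $1/4$, all edges take $1$.

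Regard a single dispatch as a pair with $z'=z$. Let $z_i$ be the edge that $z$ uses in stage $i$, and let $s$ count the stages with $z_i\ne z'_i$. On a call of type $j$, the expected regret against $\theta$ is

$$\frac\varepsilon n\sum_{i=1}^n\mathbf 1\big\{\theta_{ji}\notin\{z_i,z'_i\}\big\}-\frac{q\tau s}n.\tag{5}$$

**Information.** Let $P_\theta$ be the joint law of the observations and the dispatcher's random seed. Define $P_\theta^{ji}$ by replacing (ii) with (iv) whenever the type is $j$ and the hidden stage is $i$. This law does not depend on $\theta_{ji}$.

We take $\tau=1$ when both durations are observed, and allow any $\tau$ under recall. The two laws of a call's outcome differ only if its type is $j$ and $\theta_{ji}\in\{z_i,z'_i\}$. In that case, passing from $P_\theta^{ji}$ to $P_\theta$ moves mass $\varepsilon/n$ away from the outcome "all trips take $1$". That outcome has $P_\theta^{ji}$-probability at least $1/4$. The mass moves to a single other outcome:

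- If $z_i=z'_i$, it moves to "all trips take $0$", which has probability at least $1/4$.
- If $z_i\ne z'_i$, it moves to the outcome in which a specified ambulance takes $0$ and the other takes $1$ or is recalled. By (i), this has probability at least $qs/n$.

Relative entropy is at most the $\chi^2$ divergence, which is here at most

$$\frac{\varepsilon^2}{n^2}\Big(8+\mathbf 1\{z_i\ne z'_i\}\frac n{qs}\Big).$$

The sum over $i$ is at most $(\varepsilon^2/n)(8+\mathbf 1\{s>0\}/q)$. Put $D=Jn^2$. The chain rule and the expected budget under $P_\theta$ give

$$\frac1{Jn}\sum_{j,i}\mathrm{KL}\big(P_\theta\,\|\,P_\theta^{ji}\big)\le\frac{\varepsilon^2}D\Big(8T+\frac Bq\Big).\tag{6}$$

**Regret.** Let $A_{tji}$ be the event that, if call $t$ had type $j$, one of the chosen routes would use edge $\theta_{ji}$. For fixed $\theta$, this event is determined by the seed and the first $t-1$ calls. At most two of the eight edges are used, so $P_\theta^{ji}(A_{tji})$ averages to at most $1/4$ over $\theta$.

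Suppose the right side of (6) is at most $1/8$. By the inequalities of Pinsker and Jensen, $P_\theta(A_{tji})$ then averages to at most $1/2$ over $\theta,j,i$. Summing (5) shows that some $\theta$ has

$$\mathbb E\operatorname{Reg}_T(\theta)\ge\varepsilon T/2-q\tau B.\tag{7}$$

When both durations are observed, choose

$$\varepsilon=\tfrac1{64}\min\{1,\sqrt{D/T},\,DT/B^2\},\qquad q=\min\{1/32,\ \varepsilon T/(4B)\},$$

where division by zero gives $+\infty$. The right side of (6) is at most $(40\varepsilon^2T+4\varepsilon B^2/T)/D<1/8$. Thus (7) is at least

$$\frac{\varepsilon T}4=\frac1{256}\min\big\{T,\sqrt{DT},\,DT^2/B^2\big\}.\tag{8}$$

Under recall, choose $q=1/32$ and $\tau=\varepsilon=\frac1{64}\min\{1,\sqrt{D/T}\}$. The right side of (6) is at most $40\varepsilon^2T/D<1/8$, and (7) is again at least $\varepsilon T/4$. Since $n\ge m/16$, both lower bounds follow. ∎

*Proof of Corollary 2.* For the first part, apply Proposition 1 with $\beta=m\sqrt{45J/R}\le1$.

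For the second, we may assume $B\le T$. Multiply all travel times in the construction by $\delta$, which multiplies (8) by $\delta$. Once $\delta\min\{T,\sqrt{DT}\}>256R$, regret at most $R$ forces $\delta DT^2/B^2\le256R$. Hence

$$\frac BT\ge\frac n{16}\sqrt{J\delta/R}\ge\frac m{256}\sqrt{J\delta/R}.\qquad∎$$
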